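# QJL Is Universal: Which Norms Allow Dimension-Free Key Cache Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

The QJL transform stores a key in a number of bits that does not grow with the embedding dimension, provided keys and queries are bounded in the Euclidean norm. We determine the norms for which any quantizer can do this. They are exactly the uniformly curved norms of Pisier, and for all of them QJL itself works after a nonlinear feature map.

Our main result is that uniform convexity, which makes sampling and online learning dimension-free, does not suffice. We construct norms on $\mathbb R^d$, uniformly convex and uniformly smooth with moduli independent of $d$, in which estimating an inner product to constant error takes $\Theta(\sqrt d)$ bits, even with interaction. Consequently some uniformly convex Banach space is not uniformly curved, which answers a question of Lafforgue and Pisier.

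## 1 Introduction

During generation, a transformer compares each new query with every cached key. Zandieh, Daliri and Han [22] showed that the signs of $O(\varepsilon^{-2}\log n)$ Gaussian projections of each key suffice for these comparisons in a context of length $n$. The embedding dimension does not appear in this bound. Related methods improve the distortion or the running time [10, 13, 23].

These guarantees scale with Euclidean norms, which is why QJL treats outlier channels separately. More generally, we may know that keys lie in the unit ball of some norm and queries lie in the dual ball. This still bounds every logit. Does it still allow a dimension-free number of bits?

The closest earlier work is by Andoni, Błasiok and Filtser [2]. For $\ell_p$ they gave one-way protocols with $O(\varepsilon^{-\max(2,p)}\log(d/\varepsilon))$ bits, and a lower bound of $\Omega(\varepsilon^{-\max(2,p)})$ in large dimension. For symmetric norms they showed that polylogarithmically many bits suffice unless the norm contains large copies of $\ell_\infty^n$. Polynomial lower bounds are known for $\ell_\infty$ and for the trace norm [12], neither of which is uniformly convex. For the different task of sketching distances, Andoni, Krauthgamer and Razenshteyn [3] characterized the good norms.

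Uniform convexity is a natural candidate for the answer. It gives dimension-free rates for sampling and online learning [21], and learnability gives short messages when the two inputs are independent [14]. Sherstov [20] found Boolean matrices that are easy for independent inputs and hard for correlated ones. Such a matrix does not supply a uniformly convex norm, however, because a norm must also behave well on all linear combinations of the inputs.

### 1.1 Overview of Contributions

**A characterization.** A family of norms has dimension-free quantizers if and only if it is uniformly curved (Theorem 3.4). Whenever it does, QJL applied to suitable features of the key is such a quantizer. For $\ell_p$ and Schatten-$p$ norms with $2\le p<\infty$, this attains the optimal order $\varepsilon^{-p}$ with no dependence on $d$. The proof adapts the factorization-norm method of Linial and Shraibman [16] to a modulus studied by Pisier [19].

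**Uniform convexity is not enough.** Our main result, Theorem 4.9, gives uniformly convex and uniformly smooth norms that need $\Omega(\sqrt d)$ bits. Plain QJL matches this bound.

**A consequence for Banach spaces.** Uniformly curved spaces have equivalent uniformly convex norms. The converse holds for Banach lattices [18]. The general converse, which goes back to V. Lafforgue, was left open in [19] and to our knowledge has remained open. Corollary 4.10 refutes it.

The construction starts with $e^{\Theta(\sqrt d)}$ Gaussian keys and queries. This sample is large enough to inherit the hardness of estimating a small correlation. Yet any small set of rows of its inner product matrix splits into a matrix with short rows and a matrix with short columns. Any two such splittings differ by a bounded map from $\ell_{6/5}$ to $\ell_6$, which lets us combine them into one norm. A martingale of bounded depth involves only a small set of rows, so it behaves as it would in $\ell_2\oplus\ell_{6/5}\oplus\ell_6$. One sufficiently large depth certifies uniform convexity after renorming.

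Row and column splittings are classical for Schur multipliers [8], and defining a norm by a supremum over admissible families follows James. A similar gap between local and global structure appears in metric embeddings [7]. The communication bound uses the two-sided correlation idea of Chakrabarti and Regev [6] and cut-norm sampling in the spirit of [1].

## 2 Preliminaries: Quantizers and Norms

The attention scores of a query $q$ are
$$\mathtt{Score}=\mathtt{softmax}\big(\langle q,k_1\rangle,\dots,\langle q,k_n\rangle\big).$$
An additive error $\varepsilon$ in every inner product changes each score by a factor within $e^{\pm2\varepsilon}$. Conversely, the ratio of the scores of two keys $k$ and $0$ is $e^{\langle q,k\rangle}$. It therefore suffices to study inner products.

Let $X=(\mathbb R^d,\|\cdot\|)$ have dual norm $\|\cdot\|_*$. An *$m$-bit quantizer* encodes a key as $m$ bits and estimates $\langle q,k\rangle$ from these bits and the exact query. Encoder and decoder share a random seed, which is not counted. The quantizer is *$(\varepsilon,\delta)$-accurate* if, for every fixed pair with $\|k\|\le1$ and $\|q\|_*\le1$, the error exceeds $\varepsilon$ with probability at most $\delta$.

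In an *$m$-bit protocol*, the holders of $k$ and $q$ may exchange $m$ bits in any number of rounds before the query holder outputs an estimate. Every quantizer is a protocol.

A family of norms is *uniformly convex* if for each $\eta>0$ there is $\eta'>0$, common to the family, such that
$$\|x\|,\|y\|\le1\ \text{ and }\ \|x-y\|\ge\eta\quad\Longrightarrow\quad\|(x+y)/2\|\le1-\eta'.$$
It is *uniformly smooth* if the dual family is uniformly convex.

For a normed space $X$, let $\Delta_X(\lambda)$ be the least constant such that
$$\Big(\sum_i\Big\|\sum_jT_{ij}x_j\Big\|^2\Big)^{1/2}\le\Delta_X(\lambda)\Big(\sum_j\|x_j\|^2\Big)^{1/2}$$
for all $x_j\in X$ and all finite real matrices $T$ with $\|T\|_{\rm op}\le\lambda$ and $\|(|T_{ij}|)\|_{\rm op}\le1$. This is the matrix form of the modulus in [19]. It is nondecreasing and at most $1$. A family is *uniformly curved* if $\sup_X\Delta_X(\lambda)\to0$ as $\lambda\to0$.

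Throughout, $C$ denotes an absolute constant whose value may change.

**Fact 2.1 (QJL [22]).** Let $S$ have $m$ independent standard Gaussian rows, and let $\|x\|_2=1$, $\|y\|_2\le1$ and $0<\varepsilon\le1$. If $m\ge C\varepsilon^{-2}\log(2/\delta)$, then with probability at least $1-\delta$,
$$\Big|\frac{\sqrt{\pi/2}}m\langle Sy,\mathtt{sign}(Sx)\rangle-\langle y,x\rangle\Big|\le\varepsilon.$$

## 3 QJL with Feature Maps

**Definition 3.1 (Feature maps).** A space $X$ has *$(\Gamma,\varepsilon)$-features* if there are maps $\phi,\psi$ into a Euclidean space such that, whenever $\|k\|\le1$ and $\|q\|_*\le1$,
$$\|\phi(k)\|_2=1,\qquad\|\psi(q)\|_2\le1,\qquad|\langle q,k\rangle-\Gamma\langle\psi(q),\phi(k)\rangle|\le\varepsilon.$$

Given such maps, we store only $\mathtt{sign}(S\phi(k))$. For $0<\eta\le\Gamma$, Fact 2.1 gives an $(\varepsilon+\eta,\delta)$-accurate quantizer with
$$m=O\big(\Gamma^2\eta^{-2}\log(2/\delta)\big).\tag{1}$$

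We first show that any short protocol bounds the modulus $\Delta_X$.

**Lemma 3.2 (Protocols imply curvature).** If $X$ has an $(\varepsilon,\varepsilon)$-accurate $m$-bit protocol, then $\Delta_X(\lambda)\le3\varepsilon+2^m\lambda$.

*Proof.* Clip the output to $[-1,1]$. Its expectation $M(q,k)$ is within $3\varepsilon$ of $\langle q,k\rangle$. For a fixed seed, the output is a sum of at most $2^m$ products $f(q)g(k)$ with $|f|,|g|\le1$, one for each transcript.

By duality, it suffices to bound $\sum_{ij}T_{ij}a_ib_j\langle q_i,k_j\rangle$, where $\|a\|_2,\|b\|_2\le1$ and $q_i,k_j$ lie in the unit balls. Replacing the inner products by $M(q_i,k_j)$ changes the sum by at most $3\varepsilon$. Each product $fg$ then contributes at most $\|T\|_{\rm op}\le\lambda$. ∎

Next we turn a bound on the modulus into feature maps.

**Lemma 3.3 (Curvature implies features).** If $2\Delta_X(\lambda)\le\varepsilon+\Gamma\lambda$ for all $\lambda\in[0,1]$, then $X$ has $(\Gamma,2\varepsilon)$-features.

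*Proof.* Choose finite $\varepsilon/2$-nets $(k_j)$ and $(q_i)$ of the two unit balls, and put $M_{ij}=\langle q_i,k_j\rangle$. Let $\mathcal G$ be the set of matrices $(\langle\psi_i,\phi_j\rangle)$ with all vectors in a Euclidean unit ball. This set is compact, convex and symmetric. The minimax theorem gives
$$\min_{G\in\mathcal G}\max_{ij}|M_{ij}-\Gamma G_{ij}|=\max_{\sum|A_{ij}|\le1}\Big(\langle A,M\rangle-\Gamma\max_{G\in\mathcal G}\langle A,G\rangle\Big).\tag{2}$$

Fix $A$ and let $\lambda=\max_G\langle A,G\rangle\le1$. By semidefinite duality, there are probability vectors $\alpha,\beta$ such that
$$|a^\top Ab|\le\lambda\Big(\sum_i\alpha_ia_i^2\Big)^{1/2}\Big(\sum_j\beta_jb_j^2\Big)^{1/2}\quad\text{for all }a,b.$$
With the convention $0/0=0$, set
$$\mu_i=\alpha_i+\sum_j|A_{ij}|,\qquad\nu_j=\beta_j+\sum_i|A_{ij}|,\qquad T_{ij}=\frac{A_{ij}}{\sqrt{\mu_i\nu_j}}.$$
Then $\|T\|_{\rm op}\le\lambda$, and Cauchy–Schwarz gives $\|(|T_{ij}|)\|_{\rm op}\le1$. Since $\sum\mu_i\le2$ and $\sum\nu_j\le2$,
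$$\langle A,M\rangle=\sum_{ij}T_{ij}\langle\sqrt{\mu_i}\,q_i,\sqrt{\nu_j}\,k_j\rangle\le2\Delta_X(\lambda).$$

Thus (2) is at most $\varepsilon$. Give each key and query the features of a nearest net point, which adds error at most $\varepsilon$. One extra coordinate makes every key feature a unit vector. ∎

**Theorem 3.4 (Universality of QJL).** For a family of finite-dimensional normed spaces, the following are equivalent.

1. For every $\varepsilon>0$ there is $m$ such that every member has an $(\varepsilon,1/3)$-accurate $m$-bit quantizer.
2. The same holds for protocols.
3. The family is uniformly curved.
4. For every $\varepsilon>0$ there is $\Gamma$ such that every member has $(\Gamma,\varepsilon)$-features.

*Proof.* Statement 4 implies statement 1 by (1), and statement 1 implies statement 2. Given statement 2, taking a median of repetitions lowers the failure probability to $\varepsilon$, so Lemma 3.2 gives statement 3. Given statement 3, choose $\lambda_0>0$ with $2\Delta_X(\lambda_0)\le\varepsilon$ for all members. Lemma 3.3 with $\Gamma=2/\lambda_0$ gives statement 4. ∎

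The feature maps here come from duality, and we make no claim about the time needed to evaluate them.

### 3.1 Key Cache Quantization in $\ell_p$ and Schatten Norms

**Corollary 3.5.** Let $1<p<\infty$ and $\bar p=\max(p,p/(p-1))$. In every dimension, the $\ell_p$ and Schatten-$p$ norms have $(\varepsilon,\delta)$-accurate quantizers with $O_p(\varepsilon^{-\bar p}\log(2/\delta))$ bits, for $0<\varepsilon\le1$.

*Proof.* A matrix $T$ as in Section 2 has norm at most $1$ on $\ell_2(X)$ for every $X$, and at most $\lambda$ when $X$ is a Hilbert space. Complex interpolation [5] between exponent $2$ and exponent $1$ or $\infty$ gives $\Delta_X(\lambda)\le\lambda^\theta$ with $\theta=2/\bar p$.

Take $\Gamma=2(\varepsilon/2)^{1-1/\theta}$. Then $2\lambda^\theta\le\varepsilon$ if $\lambda^\theta\le\varepsilon/2$, and $2\lambda^\theta\le\Gamma\lambda$ otherwise. Lemma 3.3 and (1) give error $3\varepsilon$ with $O((2/\varepsilon)^{\bar p}\log(2/\delta))$ bits. Rescale $\varepsilon$. ∎

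By a union bound, $O_p(\varepsilon^{-\bar p}\log n)$ bits per key preserve all $n$ scores within $e^{\pm2\varepsilon}$ with high probability. For $p\ge2$ the power of $\varepsilon$ matches the lower bound of [2], which applies to Schatten norms through diagonal matrices.

## 4 Uniformly Convex Norms That Need $\sqrt d$ Bits

Let $\omega$ be a large integer, and set
$$s=\omega^3,\qquad t=\omega^4,\qquad d=\omega^8=t^2,\qquad N=\lceil e^{4t}\rceil.$$
Draw independent standard Gaussian vectors $g_u,g'_v\in\mathbb R^d$ for $u,v\in[N]$. The keys and queries are
$$k_u=g_u/\omega^3,\qquad q_v=g'_v/\omega^3.$$
Let $K$ and $Q$ be the $d\times N$ matrices with these columns. A subscript selects a set of columns.

### 4.1 Random Keys and Queries

For $V\subseteq[N]$ and $P\in\mathbb R^{V\times N}$, call $(V,P)$ *admissible* if every row of $P$ and every column of $Q_V^\top K-P$ has Euclidean norm at most $42$. Deleting rows preserves admissibility.

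**Lemma 4.1 (Local structure).** With probability $1-o(1)$ as $\omega\to\infty$:

(a) $\|K_U\|_{\rm op},\|Q_U\|_{\rm op}\le6\omega$ for every $U$ with $|U|\le t$.

(b) Every $V$ with $|V|\le t$ belongs to an admissible pair $(V,P)$.

*Proof.* A standard Gaussian $d\times t$ matrix has operator norm above $\sqrt d+\sqrt t+4t$ with probability at most $e^{-8t^2}$. This threshold is at most $6t$. A union bound over at most $2N^t\le2e^{5t^2}$ submatrices proves (a).

For (b), we first show that
$$\|Q_V^\top K_U\|_F^2\le42^2\max(|U|,|V|)\qquad\text{for all }U\text{ and all }|V|\le t.\tag{3}$$
Suppose $a=|U|\ge|V|\ge1$, and condition on a matrix $Q$ satisfying (a). As a function of $(g_u)_{u\in U}$, the Frobenius norm in (3) is $6/\sqrt t$-Lipschitz. Its second moment is at most $36a|V|/t\le36a$. By Gaussian concentration, it exceeds $42\sqrt a$ with probability at most $e^{-18ta}$.

There are at most $N^{2a}\le e^{10ta}$ such pairs $(U,V)$, so summing over $a$ gives failure probability $o(1)$. When $|U|<|V|\le t$, exchange the roles of $K$ and $Q$. This proves (3).

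By (3), every nonempty submatrix of $Q_V^\top K$ has a row or a column of norm at most $42$. Starting from the whole matrix, repeatedly delete such a row or column. Assign its remaining entries to $P$ if it is a row, and to $Q_V^\top K-P$ if it is a column. The resulting pair is admissible. ∎

Despite this local structure, the whole matrix is hard.

**Lemma 4.2 (Global hardness).** With probability at least $0.8-o(1)$, the following holds. Any protocol that, given $u$ on one side and $v$ on the other, estimates $\langle q_v,k_u\rangle$ within $1/5$ with probability at least $2/3$ for every pair uses $\Omega(t)$ bits.

*Proof.* Let $\rho=t^{-1/2}$ and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $D$ be the density, relative to $\gamma\otimes\gamma$, of an equal mixture of $\rho$-correlated and $(-\rho)$-correlated Gaussian pairs. Put $H=\frac12-D$. Each of the two component densities has second moment $(1-\rho^2)^{-d}$, so
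$$\|H\|_{L_2}^2\le\|D\|_{L_2}^2\le(1-\rho^2)^{-d}\le e^{2t}.$$
For probability measures $\alpha,\beta$ on $\mathbb R^d$, define
$$\Phi(\alpha,\beta)=\sup_{0\le f,f'\le1}\iint f(x)f'(y)H(x,y)\,d\alpha(x)\,d\beta(y).$$

*Step 1: Gaussian rectangles.* We use reverse hypercontractivity for even functions.

**Fact 4.3 (Nakamura and Tsuji [17]).** Let $0<\rho<1$ and $T_\rho f(x)=\mathbb E_{g\sim\gamma}f(\rho x+\sqrt{1-\rho^2}\,g)$. For even $f\ge0$,
$$\|T_\rho f\|_{L_{1-\rho^{-2}}(\gamma)}\ge\|f\|_{L_{1-\rho^2}(\gamma)}.$$

The two exponents are Hölder conjugates. Since $D$ is even in each variable, we may replace $f,f'$ by their even parts. Write $a=\int f\,d\gamma\int f'\,d\gamma$. Fact 4.3, the reverse Hölder inequality and $0\le f,f'\le1$ give
$$\iint ff'D\,d\gamma\,d\gamma\ \ge\ a^{1/(1-\rho^2)}=a\cdot a^{1/(t-1)}.$$
This is at least $a/2$ when $a\ge2^{1-t}$. Otherwise $a/2\le2^{-t}$. Hence $\Phi(\gamma,\gamma)\le2^{-t}$.

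*Step 2: sampling.* Let $\beta_N$ be the empirical measure of independent samples $y_1,\dots,y_N$ from $\beta$. With $F_f(y)=\int f(x)H(x,y)\,d\alpha(x)$, we have $\Phi(\alpha,\beta)=\sup_f\int\max(F_f,0)\,d\beta$. Symmetrization with independent signs $\sigma_v$, followed by the contraction principle [15], gives
$$\begin{aligned}
\mathbb E\,\Phi(\alpha,\beta_N)-\Phi(\alpha,\beta)
&\le2\,\mathbb E\sup_f\frac1N\sum_v\sigma_vF_f(y_v)\\
&\le2\int\mathbb E\Big|\frac1N\sum_v\sigma_vH(x,y_v)\Big|\,d\alpha(x)
\ \le\ \frac{2\|H\|_{L_2(\alpha\otimes\beta)}}{\sqrt N}.
\end{aligned}$$
Apply this once in each variable. For the empirical measures of $(g_u)$ and $(g'_v)$, the expectation of $\Phi$ is at most $2^{-t}+4e^t/\sqrt N\le5\cdot2^{-t}$. Since $\Phi\ge0$, Markov's inequality shows that with probability at least $0.9$,
$$N^{-2}\sum_{u\in U,\,v\in V}H(g_u,g'_v)\le50\cdot2^{-t}\qquad\text{for all }U,V.\tag{4}$$

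*Step 3: the protocol.* Call a pair *low* if $|\langle q_v,k_u\rangle|\le1/4$, and *high* if $|\langle q_v,k_u\rangle|\ge3/4$. For independent Gaussians the scaled inner product has mean $0$ and variance $1/t$. At correlation $\pm\rho$ it has mean $\pm1$ and variance at most $2/t$.

Give the pair $(u,v)$ weight $N^{-2}D(g_u,g'_v)$. By the inequalities of Chebyshev and Markov, with probability at least $0.9-o(1)$:

- at least $99\%$ of the pairs are low;
- the pairs that are not high have total weight at most $0.01$;
- all pairs together have weight at most $10$.

Fix a sample with these properties and (4). Repeating an $m$-bit protocol a constant number of times and announcing the verdict gives a protocol with $m'\le Cm+1$ bits that distinguishes low from high pairs with error at most $0.01$.

For a fixed seed, the pairs declared low form a disjoint union of at most $2^{m'}$ rectangles. Sum (4) over these rectangles and average over the seed:
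$$50\cdot2^{m'-t}\ \ge\ \tfrac12(0.99)^2-0.01\cdot10-0.01\ \ge\ \tfrac14.$$
Therefore $m'\ge t-8$. ∎

### 4.2 The Norm

Fix a sample satisfying the conclusions of Lemmas 4.1 and 4.2.

**Definition 4.4 (The space $X_\omega$).** For $x\in\mathbb R^d$ and $b\in\mathbb R^N$, let
$$J(x,b)=\max_{(V,P)\text{ admissible},\ |V|\le s}\|Q_V^\top x-Pb\|_6,$$
$$F(x,b)=\|x-Kb\|_2+\|b\|_{6/5}+\omega^{-1/2}\|b\|_1+J(x,b).$$
The space $X_\omega$ is $\mathbb R^d$ with $\|x\|=\min_bF(x,b)$.

The function $J$ is a maximum of seminorms over a compact set. Hence $F$ is a norm on $\mathbb R^d\times\mathbb R^N$, and $\|\cdot\|$ is a quotient norm.

We need two standard estimates. First, let $z''$ be a vector $z$ with its $s$ largest entries in absolute value set to zero. For $a\le c$, we have $\|z''\|_\infty\le s^{-1/a}\|z\|_a$ and hence $\|z''\|_c\le s^{1/c-1/a}\|z\|_a$. In particular,
$$\|z''\|_2\le\|z\|_{6/5}/\omega,\qquad\|z''\|_6\le\|z\|_2/\omega.\tag{5}$$
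Second, split $b$ into blocks of $t$ entries in decreasing order of magnitude. Each block after the first has $\ell_2$ norm at most $t^{-1/2}$ times the $\ell_1$ norm of its predecessor. Lemma 4.1(a) then gives
$$\|Kb\|_2\le6\omega\|b\|_2+6\|b\|_1/\omega.\tag{6}$$

**Lemma 4.5 (Keys and queries are bounded).** For all $u,v$, we have $\|k_u\|\le44$ and $\|q_v\|_*\le42$. For every $x$, we have $\|x\|_2\le C\omega\|x\|$ and $\|x\|_2\le C\omega\|x\|_*$.

*Proof.* For an admissible pair, $Q_V^\top k_u-Pe_u$ is a column of $Q_V^\top K-P$. Thus $F(k_u,e_u)\le0+1+1+42$.

Choose an admissible pair $(\{v\},P)$. For all $x,b$,
$$|\langle q_v,x\rangle|\le J(x,b)+42\|b\|_2\le42F(x,b).$$
This bounds $\|q_v\|_*$.

By (6), $\|x\|_2\le\|x-Kb\|_2+\|Kb\|_2\le C\omega F(x,b)$. Finally, Lemma 4.1(a) gives $\|x\|\le F(x,0)\le7\omega\|x\|_2$, and the last claim follows by duality. ∎

The terms $\|b\|_1$ and $J$ are the obstacles to uniform convexity. The next lemma lowers the weight of the first and allows one linear map to replace the second.

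**Lemma 4.6 (Comparison estimates).** For all $x$ and $b$:

(a) $\|x\|\le C\big(\|x-Kb\|_2+\|b\|_{6/5}+\omega^{-1}\|b\|_1+J(x,b)\big)$.

(b) If $(V,P)$ is admissible and $|V|\le t$, then $\|Q_V^\top x-Pb\|_6\le43F(x,b)$.

(c) If $(V,P)$ and $(V,P')$ are admissible, then $\|(P-P')b\|_6\le84\|b\|_{6/5}$.

*Proof.* (a) Write $b=b'+b''$, where $b'$ keeps the $s$ largest entries. Hölder's inequality gives $\omega^{-1/2}\|b'\|_1\le\|b\|_{6/5}$. By (5) and (6),
$$\|Kb''\|_2\le6\|b\|_{6/5}+6\|b\|_1/\omega.$$
For an admissible pair with $|V|\le s$, the row bound on $P$ gives
$$\|Pb''\|_6\le42s^{1/6}\|b''\|_2\le42\|b\|_{6/5}.$$
Thus $J(x,b')\le J(x,b)+42\|b\|_{6/5}$. Substitute these bounds into $\|x\|\le F(x,b')$.

(b) Let
$$z=Q_V^\top x-Pb=Q_V^\top(x-Kb)+(Q_V^\top K-P)b.$$
Lemma 4.1(a) and the column bound give
$$\|z\|_2\le6\omega\|x-Kb\|_2+42\|b\|_1\le42\,\omega F(x,b).$$
The $s$ largest entries of $z$ have $\ell_6$ norm at most $J(x,b)$, since deleting rows preserves admissibility. By (5), the remaining entries have $\ell_6$ norm at most $42F(x,b)$.

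(c) Every row and every column of $P-P'$ has Euclidean norm at most $84$. So this matrix has norm at most $84$ both from $\ell_2$ to $\ell_\infty$ and from $\ell_1$ to $\ell_2$. The Riesz–Thorin theorem gives the same bound from $\ell_{4/3}$ to $\ell_4$, and hence from $\ell_{6/5}$ to $\ell_6$. ∎

For a normed space $X$, let $\tau_h(X)$ be the least constant such that
$$\Big(\mathbb E\Big\|\sum_{j=1}^h\sigma_jx_j\Big\|^2\Big)^{1/2}\le\tau_h(X)\Big(\sum_{j=1}^h\mathbb E\|x_j\|^2\Big)^{1/2}$$
whenever $\sigma$ is uniform on $\{\pm1\}^h$ and each $x_j\in X$ depends only on $\sigma_1,\dots,\sigma_{j-1}$.

Always $\tau_h\le\sqrt h$, and $\tau_h(\ell_2)=1$ by orthogonality. The map $(x_j)\mapsto\sum\sigma_jx_j$ is linear between vector-valued $L_2$ spaces, so interpolation [5] gives $\tau_h(\ell_a)\le h^{|1/a-1/2|}$. In particular,
$$\tau_h(\ell_a)\le h^{1/3}\qquad\text{for }a\in\{6/5,\,2,\,6\}.\tag{7}$$

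**Lemma 4.7 (Short martingales).** If $2^h\le\omega$, then $\tau_h(X_\omega)\le Ch^{1/3}$, with $C$ independent of $h$ and $\omega$.

*Proof.* For each value of $x_j$, choose $b_j$ with $F(x_j,b_j)=\|x_j\|$. Then $b_j$ also depends only on $\sigma_1,\dots,\sigma_{j-1}$. Put
$$x_\sigma=\sum_j\sigma_jx_j,\qquad b_\sigma=\sum_j\sigma_jb_j.$$

For each $\sigma$, choose a pair $(V_\sigma,P_\sigma)$ attaining $J(x_\sigma,b_\sigma)$. The union $V=\bigcup_\sigma V_\sigma$ has size at most $2^hs\le t$. By Lemma 4.1(b), it belongs to an admissible pair $(V,P)$. This pair does not depend on $\sigma$.

Apply Lemma 4.6(c) to $P_\sigma$ and the restriction of $P$ to the rows $V_\sigma$. We obtain
$$J(x_\sigma,b_\sigma)\le\|Q_V^\top x_\sigma-Pb_\sigma\|_6+84\|b_\sigma\|_{6/5}.$$
Lemma 4.6(a) now gives
$$\|x_\sigma\|\le C\Big(\|x_\sigma-Kb_\sigma\|_2+\|b_\sigma\|_{6/5}+\|Q_V^\top x_\sigma-Pb_\sigma\|_6+\omega^{-1}\|b_\sigma\|_1\Big).\tag{8}$$

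The first three terms are norms of martingales whose increments are $\sigma_j$ times
$$x_j-Kb_j,\qquad b_j,\qquad Q_V^\top x_j-Pb_j.$$
In $\ell_2$, $\ell_{6/5}$ and $\ell_6$ respectively, these have norm at most $43\|x_j\|$, by the definition of $F$ and Lemma 4.6(b). By (7), each of the three terms has root mean square at most $43h^{1/3}(\sum_j\mathbb E\|x_j\|^2)^{1/2}$.

For the last term, $h\le\omega$ gives
$$\omega^{-1}\|b_\sigma\|_1\le\omega^{-1/2}\sum_j\|x_j\|\le\Big(\sum_j\|x_j\|^2\Big)^{1/2}.$$
Taking root mean squares in (8) proves the lemma. ∎

### 4.3 The Key Cache Lower Bound

We pass from short martingales to uniform convexity using two classical results about superreflexive spaces.

**Fact 4.8.** Let $Z$ be a Banach space.

(a) (James [11].) If $Z$ is not superreflexive, then for every $n$ there are $z_1,\dots,z_n$ in its unit ball and $f_1,\dots,f_n$ in its dual unit ball with $f_i(z_j)=1/2$ for $i\le j$ and $f_i(z_j)=0$ for $i>j$.

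(b) (Enflo [9], with Asplund's averaging [4].) If $Z$ is superreflexive, it has an equivalent norm that is both uniformly convex and uniformly smooth.

**Theorem 4.9 (Main theorem).** There are constants $\varepsilon_0,c>0$ and a uniformly convex and uniformly smooth family of norms, one on each $\mathbb R^d$, with the following properties.

1. For all large $d$, every $(\varepsilon_0,1/3)$-accurate protocol, and hence every such quantizer, uses at least $c\sqrt d$ bits.
2. For $0<\varepsilon\le1$, QJL gives an $(\varepsilon,\delta)$-accurate quantizer with $O(\sqrt d\,\varepsilon^{-2}\log(2/\delta))$ bits.

*Proof.* Let $C\ge1$ be the constant of Lemma 4.7, and fix $h$ with $Ch^{1/3}<\sqrt h/6$. For each $d$, put $\omega=\lfloor d^{1/8}\rfloor$. If $\omega\ge2^h$ and $\omega$ is large enough for the construction, let
$$Y_d=X_\omega\oplus_2\ell_2^{\,d-\omega^8}.$$
Otherwise let $Y_d=\ell_2^d$. Let $Z$ be the $\ell_2$-sum of all the spaces $Y_d$. The squared inequality defining $\tau_h$ adds over summands, so $\tau_h(Z)\le Ch^{1/3}<\sqrt h/6$.

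Suppose $Z$ is not superreflexive, and apply Fact 4.8(a) with $n=2^h$. Identify each $i\in[n]$ with its sequence $\sigma$ of answers in binary search. At step $j$, let $n_j$ be the last index in the lower half of the current interval, and let $\sigma_j=+1$ exactly when $i\le n_j$. Then
$$x_j=z_{n_j}-\tfrac12z_n$$
depends only on earlier signs, has norm at most $3/2$, and satisfies $f_i(x_j)=\sigma_j/4$. Thus $\|\sum_j\sigma_jx_j\|\ge h/4$ for every $\sigma$. This gives $\tau_h(Z)\ge\sqrt h/6$, a contradiction.

By Fact 4.8(b), $Z$ has an equivalent norm that is uniformly convex and uniformly smooth. Our family consists of its restrictions to the subspaces $Y_d$. They inherit both moduli, and they differ from the original norms by a factor independent of $d$.

By Lemma 4.5, there is therefore a constant $A$ that bounds the new norm of every $k_u$ and the new dual norm of every $q_v$. Set $\varepsilon_0=1/(5A^2)$. An $(\varepsilon_0,1/3)$-accurate protocol applied to $k_u/A$ and $q_v/A$ estimates $\langle q_v,k_u\rangle$ within $1/5$. By Lemma 4.2, it uses $\Omega(\omega^4)=\Omega(\sqrt d)$ bits.

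For the upper bound, Lemma 4.5 places both unit balls inside a Euclidean ball of radius $O(\omega)$. Rescaling, and padding the key to unit length, gives $(O(\omega^2),0)$-features. Now apply (1). ∎

By the observation in Section 2, preserving attention scores to a small constant relative error in these norms takes $\Omega(\sqrt d)$ bits, already for a cache with two keys.

Recall that a *$\theta$-Hilbertian* space is a complex interpolation space $[Y,\mathcal H]_\theta$ with $\mathcal H$ a Hilbert space and $\theta>0$ [18].

**Corollary 4.10.** There is a uniformly convex and uniformly smooth Banach space $Z$ with $\inf_{\lambda>0}\Delta_Z(\lambda)>0$. It is not isomorphic to a subspace of a quotient of any $\theta$-Hilbertian space.

*Proof.* Take the renormed space $Z$ above. By Theorems 3.4 and 4.9, its subspaces $Y_d$ do not form a uniformly curved family. Since $\Delta_Z\ge\Delta_{Y_d}$ and the modulus is nondecreasing, the first claim follows.

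By interpolation, a $\theta$-Hilbertian space satisfies $\Delta(\lambda)\le\lambda^\theta$. This bound passes to subspaces and quotients, and an isomorphism changes it by a constant factor. ∎

We do not know whether $1/2$ is the largest exponent of $d$ that a uniformly convex family can require.
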